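# COUNTING SUFFICES: AN ELEMENTARY PROOF OF THE FINITE-SAMPLE CROSS-SUPPORT FALSE-POSITIVE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-Support Normality Calibration (CSNC) recenters anomaly scores by one sample median per support bin. Its main guarantee, due to Anonymous (2026), bounds the gap between false-positive rates at any two support levels, uniformly over thresholds. The original proof relies on the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We prove the theorem with the same hypotheses, constants, and confidence level, without invoking any concentration inequality. We assign one interval to each bin and bound the probability that the sample median leaves it by counting subsets of the sample, as in the classical analysis of majority voting. Under a density condition on the noise, the argument also covers data-dependent bins.

## 1 INTRODUCTION

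An anomaly detector can give high scores to normal behavior that its training data cover poorly. Anonymous (2026) calls such uneven coverage *Normal Support Imbalance* and proposes CSNC, which groups observations by support difficulty and shifts each group to a common median score. Theorem 1 of that paper bounds the remaining false-positive-rate (FPR) disparity by a bin-width term plus a sampling term.

The original proof first treats population medians, then perturbs that argument by the median-estimation errors. It controls those errors through a uniform bound on each bin's empirical distribution function. Nearly all the difficulty lies in this last bound, which is cited from Massart (1990). How much of it does the FPR guarantee need?

A sample median exceeds a given level only if at least half the sample does. Suppose each of $n$ independent scores exceeds that level with probability $p\le\frac12-\epsilon$. There are at most $2^n$ possibilities for the set of scores that do so, and each set of size at least $n/2$ occurs with probability at most $(p(1-p))^{n/2}$. The total is at most $(1-4\epsilon^2)^{n/2}\le e^{-2n\epsilon^2}$. Thus, at the median, this crude and well-known count already gives the constant for which Massart's theorem was used.

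This paper makes two contributions:

- **An elementary proof at full strength.** We prove the finite-sample theorem directly (Appendix A.2). The proof uses no empirical process, martingale, or moment generating function, and it does not invoke the population bound.
- **Data-dependent bins.** With the density lower bound placed on the noise, the same proof allows bins fitted to arbitrarily dependent support difficulties (Appendix A.3).

## 2 PROBLEM FORMULATION

### 2.1 NORMAL-SCORE MODEL

We use the model of Anonymous (2026). All distributions are conditional on the observation being normal, and we omit this conditioning from the notation. The raw score is

$$S=Z+\Delta(H),\tag{1}$$

where the noise $Z$ is independent of the real-valued support difficulty $H$. The function $\Delta$ is $L_\Delta$-Lipschitz on $\mathcal H_0=\operatorname{supp}(H)$. The noise has a density bounded by $\bar f$, so its distribution function $F_Z$ is $\bar f$-Lipschitz.

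Fix a partition with at most $B$ bins $\mathcal B_b$ of positive probability. Only these bins are considered below. Put

$$\mathcal H_b=\mathcal B_b\cap\mathcal H_0,\qquad w_b=\sup_{h,h'\in\mathcal H_b}|h-h'|,\qquad \Delta_b^-=\inf_{\mathcal H_b}\Delta,\qquad \Delta_b^+=\sup_{\mathcal H_b}\Delta,$$

so that $\Delta_b^+-\Delta_b^-\le L_\Delta w_b$. Write $F_b$, $f_b$, and $\mu_b^\star$ for the distribution function, density, and median of $S$ given $H\in\mathcal B_b$. If population medians are not unique, one convention (lower, upper, or midpoint) is used throughout.

### 2.2 CALIBRATED FALSE-POSITIVE RATES

Bin $b$ holds $n_b$ calibration scores and is *nonempty* if $n_b>0$. Its sample median $\widehat\mu_b$ may follow any convention for which at least half the scores are $\ge\widehat\mu_b$ and at least half are $\le\widehat\mu_b$. Let $\widehat\mu_{\rm global}$ be the pooled sample median.

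CSNC replaces a score $S$ in bin $b$ by $S-\widehat\mu_b+\widehat\mu_{\rm global}$ and raises an alarm if the result exceeds $\tau$. For an independent test observation with difficulty $h\in\mathcal H_b$, the alarm probability given the calibration data is

$$\widehat{\rm FPR}^{\rm cal}(\tau\mid h)=1-F_Z\big(\tau-\widehat\mu_{\rm global}+\widehat\mu_b-\Delta(h)\big).\tag{2}$$

The population rate ${\rm FPR}^{\rm cal}(\tau\mid h)$ is the same expression with population medians.

## 3 THEORETICAL RESULTS

**Population calibration.** For completeness, we begin with the population bound. Appendix A.1 recalls its proof, on which nothing else here depends.

**Proposition 1** (Population bound; Anonymous, 2026)**.** *For all $h\in\mathcal H_b$, $h'\in\mathcal H_{b'}$, and $\tau\in\mathbb R$,*

$$\big|{\rm FPR}^{\rm cal}(\tau\mid h)-{\rm FPR}^{\rm cal}(\tau\mid h')\big|\le\bar fL_\Delta(w_b+w_{b'}).$$

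**Finite-sample calibration.** The main theorem accounts for estimating the medians.

**Theorem 1** (Finite-sample bound; Anonymous, 2026)**.** *In the setting of Section 2, let the scores in each nonempty bin $b$ be $n_b$ independent draws from $F_b$, and let $f_b\ge\underline f>0$ on $[\mu_b^\star-r,\mu_b^\star+r]$. For $0<\alpha<1$, set*

$$n_{\rm obs}=\min_{b:\,n_b>0}n_b,\qquad \epsilon_\alpha=\sqrt{\frac{\log(2B/\alpha)}{2n_{\rm obs}}},$$

*and suppose $\epsilon_\alpha\le\underline f r$. With probability at least $1-\alpha$ over the calibration data,*

$$\big|\widehat{\rm FPR}^{\rm cal}(\tau\mid h)-\widehat{\rm FPR}^{\rm cal}(\tau\mid h')\big|\le\bar fL_\Delta(w_b+w_{b'})+\frac{2\bar f}{\underline f}\,\epsilon_\alpha\tag{3}$$

*holds simultaneously for all nonempty bins $b,b'$, all $h\in\mathcal H_b$ and $h'\in\mathcal H_{b'}$, and all $\tau\in\mathbb R$.*

The complete proof is in Appendix A.2. Although the conclusion is uniform in $\tau$, it requires no uniform deviation bound, because $\tau$ cancels when two arguments of $F_Z$ in Eq. 2 are subtracted.

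**Data-dependent bins.** In practice, CSNC forms quantile bins from the observed difficulties, whereas Theorem 1 fixes the partition. The following corollary of the proof allows such bins. Its density lower bound concerns $Z$ instead of the binned scores.

**Corollary 1** (Adaptive partitions)**.** *Let the calibration scores be $Z_i+\Delta(H_i)$ for $1\le i\le N$. Here $\mathbf H=(H_1,\dots,H_N)\in\mathcal H_0^N$ has any joint law, and the $Z_i$ are independent copies of $Z$, independent of $\mathbf H$. Let $\mathbf H$ determine a partition into at most $B$ bins, each containing at least $n$ calibration points, where $n\ge1$ is fixed. Suppose $Z$ has density at least $\underline f>0$ within distance $r$ of its median, and the test noise is independent of the calibration data. Define $\epsilon_\alpha$ with $n$ in place of $n_{\rm obs}$. If $\epsilon_\alpha\le\underline f r$, the conclusion of Theorem 1 holds for the realized bins and their widths.*

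## 4 RELATED WORK

**Cross-support calibration.** The model, Proposition 1, and Theorem 1 are due to Anonymous (2026), whose proof is the only earlier one we know. We retain two of its ideas: comparing bin medians with the median of $Z$ through $\Delta_b^\pm$, and converting score shifts into FPR differences through the Lipschitz property of $F_Z$. Our simplification concerns the sampling analysis.

**Empirical distributions and sample quantiles.** The original sampling analysis uses the inequality of Dvoretzky et al. (1956) in the sharp form of Massart (1990). Reeve (2024) gives a short proof of that inequality using a reverse martingale, Doob's maximal inequality, and a minimax lemma.

A lighter, standard route reduces quantile deviations to binomial tails and applies the inequality of Hoeffding (1963). See Serfling (1980, Section 2.3.2) and, for non-identical distributions, Xia (2019). Substituting this route into the original argument also yields Theorem 1, and it is the closest alternative to our proof. Written out, it requires an exponential Markov inequality, Hoeffding's bound on the moment generating function, and an optimization over the exponent. We keep its reduction to a binomial tail and replace those three steps by a count. The saving is large relative to Massart's theorem and more modest relative to Hoeffding's.

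**Majority voting.** The count itself is classical. It appears in the error-amplification lemma for randomized algorithms (Sipser, 2013, Section 10.2), and Jerrum et al. (1986) amplify confidence by taking medians. Our contribution is to show that this count, applied to one interval per bin, proves the whole FPR theorem without loss in any constant.

## 5 CONCLUSION

The finite-sample guarantee for CSNC follows from a tail estimate for a single score, a count of subsets, and the Lipschitz property of the noise distribution function. The interval used for each bin is defined without that bin's population median, which lets the argument carry over to data-dependent partitions.

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* This is the argument of Anonymous (2026). Let $m$ be the median of $Z$. Given $H\in\mathcal B_b$, the law of $Z$ is unchanged and $Z+\Delta_b^-\le S\le Z+\Delta_b^+$. Taking medians gives $m+\Delta_b^-\le\mu_b^\star\le m+\Delta_b^+$. Hence $\mu_b^\star-\Delta(h)$ is within $L_\Delta w_b$ of $m$ for every $h\in\mathcal H_b$. The claim follows from the population form of Eq. 2, since $F_Z$ is $\bar f$-Lipschitz. □

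### A.2 Proof of Theorem 1

*Proof.* Write $\epsilon=\epsilon_\alpha$ and $\delta=\epsilon/\underline f\in(0,r]$. Choose $m$ with $F_Z(m)=\frac12$, and assign to each nonempty bin the interval

$$[\ell_b,u_b]=[\,m+\Delta_b^--\delta,\ \ m+\Delta_b^++\delta\,].$$

We show that $\widehat\mu_b$ falls beyond each endpoint with probability at most $\alpha/(2B)$. Negating all scores exchanges the two cases and preserves the hypotheses, so it suffices to treat $u_b$. We may assume $u_b<\infty$.

**Step 1: one score.** Within bin $b$, the event $Z\le m$ has probability $\frac12$ and implies $S\le m+\Delta_b^+$. Thus $F_b(m+\Delta_b^+)\ge\frac12$. The density lower bound gives $F_b(s)<F_b(\mu_b^\star)=\frac12$ for $s<\mu_b^\star$, so $m+\Delta_b^+\ge\mu_b^\star$. A single score therefore exceeds $u_b$ with probability

$$p=1-F_b(u_b)\le1-F_b(\mu_b^\star+\delta)\le\tfrac12-\underline f\delta=\tfrac12-\epsilon.\tag{4}$$

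**Step 2: counting.** If $\widehat\mu_b>u_b$, then at least $n_b/2$ scores exceed $u_b$. Fix an index set of size $k\ge n_b/2$. The probability that exactly these scores exceed $u_b$ is $p^k(1-p)^{n_b-k}$, which is at most $(p(1-p))^{n_b/2}$ because $p\le1-p$. There are at most $2^{n_b}$ such sets, so Eq. 4 and $1-x\le e^{-x}$ give

$$\Pr(\widehat\mu_b>u_b)\le\big(4p(1-p)\big)^{n_b/2}=\big(1-(1-2p)^2\big)^{n_b/2}\le e^{-2n_b\epsilon^2}\le\frac{\alpha}{2B}.\tag{5}$$

**Step 3: comparing rates.** There are at most $2B$ endpoints. With probability at least $1-\alpha$, every $\widehat\mu_b$ therefore lies in its interval, and then

$$|\widehat\mu_b-\Delta(h)-m|\le L_\Delta w_b+\delta\qquad\text{for all nonempty bins }b\text{ and all }h\in\mathcal H_b.$$

On this event, the arguments of $F_Z$ in Eq. 2 for $h$ and $h'$ differ by at most $L_\Delta(w_b+w_{b'})+2\delta$, whatever the value of $\tau$. Since $F_Z$ is $\bar f$-Lipschitz, Eq. 3 follows. □

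### A.3 Proof of Corollary 1

*Proof.* Condition on $\mathbf H$. This fixes the bins, their members, and the intervals $[\ell_b,u_b]$ of Appendix A.2, while the $Z_i$ remain independent copies of $Z$.

If $\widehat\mu_b>u_b$, then $Z_i>m+\delta$ for at least half the indices in bin $b$. These events are independent and have a common probability $p\le\frac12-\underline f\delta=\frac12-\epsilon_\alpha$. Since $n_b\ge n$, the count in Step 2 gives $\Pr(\widehat\mu_b>u_b\mid\mathbf H)\le\alpha/(2B)$. The lower endpoint is symmetric.

Step 3 now gives the conclusion with conditional probability at least $1-\alpha$. Averaging over $\mathbf H$ completes the proof. □

## B Limitations and Future Work

The count matches the Hoeffding–Massart exponent because the level is one half. We make no such claim for calibration by other quantiles.

Corollary 1 partly addresses the extensions to adaptive partitions and temporal dependence proposed by Anonymous (2026). It allows dependent support difficulties but still requires independent noise. Scores from overlapping windows, or from an encoder fitted to the calibration data, need not satisfy that requirement.
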